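\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb{BC}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Complex and bicomplex perceptrons]
{A short proof of the complex and bicomplex perceptron theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Alpay, Diki and Vajiac for the bicomplex multivalued perceptron, including the complex theorem on which it rests. The trigonometric estimates are replaced by one observation: a point is nearest to the bisector of its own sector. The proof applies to the original learning rule, with $k\ge3$ sectors and a finite training set read in successive passes. Examples show that the statement is false for $k=2$ and for an unrestricted order of presentation. A one-line identity covers arbitrary orders under the assumption made in the original proof, and also for the bisector form of the rule.
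\end{abstract}

\maketitle

\section{Introduction}

Rosenblatt's perceptron~\cite{Ros} learns to separate two classes of real vectors by correcting its weights after each error. The multivalued neuron of N.~Aizenberg and his collaborators~\cite{AIPK} is a complex analogue with $k$ outputs, one for each of $k$ equal sectors of the plane. Convergence of learning for such neurons was studied by Georgiou~\cite{Geo} and in the books~\cite{AAV,Aiz}.

Alpay, Diki and Vajiac~\cite{ADV} carried the algorithm over to bicomplex numbers. Their main result, Theorem~4.5, says that on $k$-separable data it stops after $\max(n_1,n_2)$ steps, where $n_1$ and $n_2$ are the numbers of steps of its two complex components. The difficulty lies in showing that $n_1$ and $n_2$ are finite. This is their Theorem~3.5, whose proof they describe as similar to Georgiou's. All our references to~\cite{ADV} are to the arXiv version. In this note we prove both theorems from the definitions.

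\subsection{Preliminaries: the classical argument}
The usual proof of the perceptron theorem~\cite{Nov} needs two facts about each correction. Its inner product with a fixed vector is bounded below by a positive constant, and its inner product with the current weights is at most $0$. The squared norm of the weights then grows both at least quadratically and at most linearly in the number of errors.

The proof in~\cite{ADV} follows this plan, with a trigonometric computation for each fact. Along the way it assumes that the actual output never lies exactly one sector clockwise from the desired one (the condition $0<r_l\le k-2$ there). Such errors do occur, and for them the second fact can fail. The order of presentation, which~\cite{ADV} leaves unspecified, then matters: by Example~\ref{spiral}, no argument that ignores the order can prove the theorem for this rule.

\subsection{Overview of the results and related work}
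Section~\ref{sec:bc} fixes the bicomplex notation. In Section~\ref{sec:c}, Lemma~\ref{key} takes the place of both trigonometric computations. From it we deduce Theorem~\ref{epochs}, which gives convergence of the unmodified rule from any initial weights, with errors of every kind allowed, when the data are read in passes. Theorem~\ref{anyorder} treats arbitrary orders, and reduces to one identity the case considered in the proof in~\cite{ADV}. Two examples show why restrictions are needed. The bicomplex theorem follows in Section~\ref{sec:main}.

Several ingredients have precedents. Lemma~\ref{key} exhibits the neuron as a multiclass linear machine, and the function $-m$ below is a form of the perceptron criterion; see~\cite[Chapter~5]{DH} for both. Measuring the distance to a large multiple of a solution, as in Theorem~\ref{anyorder}, is also classical~\cite[Chapter~5]{DH}. To our knowledge the bisector rule in that theorem and its convergence go back to~\cite{Geo}. The idea that a recently optimal choice is still nearly optimal appears in Robinson's work on fictitious play~\cite{Rob}.

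The closest general result is due to Harks~\cite{Har}. He proves boundedness for recursions whose increments approximately minimize a coercive, possibly nonsymmetric, bilinear score over a finite set with $0$ in its convex hull. After Lemma~\ref{key}, Theorem~\ref{epochs} could also be derived from that result. We do not use it, since separability permits a direct pigeonhole argument.

\section{Bicomplex numbers}\label{sec:bc}

The real algebra $\BC$ has commuting generators $\ii,\jj$ with $\ii^2=\jj^2=-1$; see~\cite{LSSV}. Put $\e_1=(1+\ii\jj)/2$ and $\e_2=(1-\ii\jj)/2$. Each $Z\in\BC$ can be written uniquely as $z_1\e_1+z_2\e_2$ with $z_1,z_2\in\C=\C(\ii)$. Since $\e_1^2=\e_1$, $\e_2^2=\e_2$ and $\e_1\e_2=0$, sums and products are computed in each component separately. So is the conjugation
\[
Z^*=\overline{z_1}\,\e_1+\overline{z_2}\,\e_2 .
\]
For vectors in $\C^p$ or $\BC^p$ we write $x\cdot w=\sum_l x_lw_l$ for the weighted sum formed by the neuron. A bias is included by adding an input equal to $1$.

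\section{Convergence in the complex case}\label{sec:c}

Let $k\ge2$, let $E$ be the set of $k$th roots of unity, and put
\[
\eps=e^{2\pi\ii/k},\qquad \eta=e^{\pi\ii/k}.
\]
The \emph{sector of} $s\in E$ is $\{rse^{\ii\theta}: r>0,\ 0\le\theta<2\pi/k\}$. Its bisector is the unit vector $\eta s$. The activation function $P$ equals $s$ on this sector. So that the algorithm is always defined, we let $P(0)$ be any element of $E$.

\begin{definition}\label{sep}
A \emph{sample} is a pair $(x,d)$ consisting of an input $x\in\C^p$ and a desired output $d\in E$. A family of samples is \emph{$k$-separable} if there is $W\in\C^p$ such that $x\cdot W$ lies in the sector of $d$ for every sample.
\end{definition}

This is \cite[Definition~3.4]{ADV}, with each input labelled by the output assigned to its class. Using the Hermitian product in the definition only replaces $W$ by $\overline W$. Note that separability forces $x\neq0$.

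Fix a rate $C>0$ and any $w_0\in\C^p$. At step $t$ a sample $(x_t,d_t)$ is presented, and the learning rule is
\begin{equation}\label{rule}
w_{t+1}=w_t+u_t,\qquad u_t=C(d_t-s_t)\overline{x_t},\qquad s_t=P(x_t\cdot w_t).
\end{equation}
The step is an \emph{error} if $s_t\ne d_t$, or equivalently if the \emph{correction} $u_t$ is nonzero.

\begin{definition}
The algorithm \emph{converges after $n$ steps} if $n$ is the least index such that no step $t\ge n$ is an error. A finite list of samples, possibly with repetitions, is \emph{read in passes} if the steps form consecutive blocks, each presenting every entry of the list once. The order may change from one pass to the next.
\end{definition}

\subsection{The nearest bisector}
On $\C^p$ we use the real bilinear forms
\[
(u,w)=\Re\sum_l u_l\overline{w_l},\qquad [u,w]=(\eta u,w).
\]
They satisfy
\begin{equation}\label{form}
|[u,w]|\le\|u\|\,\|w\|,\qquad [u,u]=\cos(\pi/k)\,\|u\|^2 .
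\end{equation}
The \emph{possible corrections} for a sample $(x,d)$ are the $k$ vectors $C(d-s)\overline x$ with $s\in E$. One of them is $0$.

\begin{lemma}\label{key}
\textup{(a)} The correction made at the weights $w$ minimizes $[\,\cdot\,,w]$ among the possible corrections for the sample presented.

\textup{(b)} For a finite $k$-separable family there is $v\in\C^p$ such that $[u,v]\ge1$ for every nonzero possible correction $u$.
\end{lemma}

\begin{proof}
Put $z=x\cdot w$. Then $[s\overline x,w]=\Re(\overline{\eta s}\,z)$ is the component of $z$ along the bisector $\eta s$. It is largest for the nearest bisector, that is, for $s=P(z)$. This proves (a). If $z$ is interior to its sector, the nearest bisector is unique.

For small $\theta>0$, replacing $W$ by $e^{\ii\theta}W$ puts each of the finitely many points $x\cdot W$ in the interior of its sector. Then $0$ is the unique minimizer of $[\,\cdot\,,W]$ for every sample, and a large positive multiple $v$ of $W$ satisfies (b).
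\end{proof}

\subsection{The complex perceptron theorem}

\begin{theorem}\label{epochs}
Let $k\ge3$. If a finite $k$-separable list is read in passes, then the algorithm \eqref{rule} converges after finitely many steps, and its final weights give the desired output on every sample.
\end{theorem}

\begin{proof}
It is enough to find one pass without errors, so suppose that every pass contains an error. Let $F_1,\dots,F_N$ be the sets of possible corrections for the $N$ entries of the list, and let $R$ bound the norms of their elements. Let $y_t$ be the weights after $t$ passes. Then $D_t=y_{t+1}-y_t$ lies in the finite set $F=F_1+\dots+F_N$.

By Lemma~\ref{key}(b), $[D_t,v]\ge1$. Hence $\|y_b-y_a\|\,\|v\|\ge b-a$ for $a<b$. With $c=\cos(\pi/k)/\|v\|^2>0$, formula \eqref{form} gives
\begin{equation}\label{lower}
\sum_{a\le t<b}\bigl([D_t,y_b]-[D_t,y_a]\bigr)=[y_b-y_a,\,y_b-y_a]\ge c\,(b-a)^2 .
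\end{equation}

Put $m(w)=\min_{D\in F}[D,w]$. Then $m\le0$, because $0\in F$. With $B=2N^2R^2$ we have
\begin{equation}\label{recent}
[D_t,y_b]\le m(y_b)+B\,(b-t)\qquad(t<b).
\end{equation}
Indeed, the summand $u\in F_j$ of $D_t$ was made at weights $w$ with $\|y_b-w\|\le NR(b-t)$. By Lemma~\ref{key}(a), every $u'\in F_j$ satisfies
$[u-u',y_b]\le[u-u',y_b-w]\le2NR^2(b-t)$. Summing over $j$ gives \eqref{recent}.

Fix an integer $\Lambda\ge\max(2,2B/c)$, and let $b\ge\Lambda^{|F|}$. The sets
\[
\{D_t:\ b-\Lambda^i\le t<b\},\qquad i=0,1,\dots,|F|,
\]
are nonempty nested subsets of $F$, so two consecutive ones coincide. Thus there are $h\ge1$ and $a=b-\Lambda h\ge0$ such that each $D_t$ with $a\le t<b$ equals some $D_{t'}$ with $b-h\le t'<b$. By \eqref{recent}, each term of the sum in \eqref{lower} is then at most $m(y_b)+Bh-m(y_a)$. Since $Bh\le c(b-a)/2$, dividing \eqref{lower} by $b-a$ yields
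\[
m(y_b)-\tfrac c2\,b\ \ge\ m(y_a)-\tfrac c2\,a .
\]
So every term of the sequence $m(y_t)-ct/2$ with $t\ge\Lambda^{|F|}$ is at least as large as some earlier term. By induction the sequence is bounded below. This contradicts $m\le0$.
\end{proof}

\subsection{Arbitrary order of presentation}
Call step $t$ a \emph{lagging error} if $d_t=\eps s_t$. These are the errors left out of the proof in~\cite{ADV}. The \emph{bisector rule} is $w_{t+1}=w_t+\eta u_t$, with $u_t$ as in \eqref{rule}. It uses the bisectors $\eta d_t,\eta s_t$ in place of $d_t,s_t$.

\begin{theorem}\label{anyorder}
Let $k\ge2$, and let samples from a finite $k$-separable family be presented in any order.

\textup{(a)} The bisector rule converges after finitely many steps.

\textup{(b)} The rule \eqref{rule} converges after finitely many steps if and only if it makes only finitely many lagging errors.
\end{theorem}

\begin{proof}
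Let $R$ bound the norms of the possible corrections. By Lemma~\ref{key}, an error at the weights $w$ has $[u,w]\le0$ and $[u,v]\ge1$. Therefore
\[
\|w+\eta u-R^2v\|^2-\|w-R^2v\|^2=2[u,w]-2R^2[u,v]+\|u\|^2\le-R^2 .
\]
A nonnegative quantity can drop by $R^2$ only finitely often, which proves (a).

For (b), the edges $s$ and $\eps s$ of the sector containing $z=x\cdot w$ are the two roots nearest to $z$. So an error that is not lagging has $(u,w)=C\Re\bigl((\overline d-\overline s)z\bigr)\le0$, and this also holds if $z=0$. Hence
\[
\|w+u-R^2\overline\eta v\|^2-\|w-R^2\overline\eta v\|^2=2(u,w)-2R^2[u,v]+\|u\|^2\le-R^2 .
\]
Once lagging errors have ceased, only finitely many errors can follow. The converse is trivial.
\end{proof}

\begin{remark}\label{margin}
Finiteness of the family and constancy of the rate were used here only to get $\|u\|\le R$ and $[u,v]\ge1$. Theorem~\ref{anyorder} therefore allows rates $C_t$ lying between two positive constants. It also allows infinite families with bounded inputs and a margin, meaning that for some $\gamma>0$ the closed disc of radius $\gamma$ about each $x\cdot W$ lies in the sector of $d$. Indeed, for $s\neq d$ the function $z\mapsto\Re\bigl(\overline{\eta(d-s)}\,z\bigr)$ is nonnegative on that disc, so at the centre it is at least $\gamma|d-s|$. Thus $[u,W]\ge C_t\gamma|1-\eps|$, and a multiple of $W$ serves as $v$.
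\end{remark}

\subsection{Why restrictions are needed}
We show that neither $k\ge3$ nor the condition on the order can be dropped from Theorem~\ref{epochs}.

\begin{example}\label{two}
Let $k=2$. The single sample $(x,d)=(1,1)$ is separated by $W=\ii$. All corrections in \eqref{rule} are real. Starting from $w_0=-\ii$, the weight stays in the open lower half-plane, and every step is an error.
\end{example}

\begin{example}\label{spiral}
Let $k\ge2$, $C=1$, $\delta=\pi/(4k)$ and $\sigma=\sin\delta$. Take the $4k$ inputs $x=(\sigma,\zeta)\in\C^2$ with $\zeta^{4k}=1$, all with desired output $1$. They are separated by $W=(\eta,0)$.

Suppose that the current weights $w=(\alpha,\beta)$ satisfy $|\alpha|<|\beta|$. Present an input with $\arg(\zeta\beta)\in[-3\delta,-\delta]$. Since $|\sigma\alpha|<|\beta|\sin\delta$, the sum $x\cdot w=\sigma\alpha+\zeta\beta$ has argument in $(-4\delta,0)$. The output is $\overline\eps$, which is an error. With $\xi=1-\overline\eps$, the new weights are given by
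\[
\alpha'=\alpha+\sigma\xi,\qquad \zeta\beta'=\zeta\beta+\xi .
\]
As $\arg\xi=\pi/2-4\delta$, the angle from $\zeta\beta$ to $\xi$ lies in $[\pi/2-3\delta,\ \pi/2-\delta]$, so its cosine is at least $\sigma$. Consequently
\[
|\beta'|\ge|\beta|+\sigma|\xi|>|\alpha|+\sigma|\xi|\ge|\alpha'| .
\]
The construction can be repeated forever, and every step is an error.

Moreover, $|\beta|$ grows linearly, so at step $t$ the number $\beta$ turns counterclockwise by an angle comparable to $1/t$. These angles tend to $0$ and have infinite sum, so every input is presented infinitely often. All $k$ classes can be made nonempty, because along this run the sample $(sx,s)$, $s\in E$, produces the same correction as $(x,1)$. One may then also start from $w_0=0$, since the first error gives $|\alpha|=\sigma|\beta|<|\beta|$.
\end{example}

\section{Convergence in the bicomplex case}\label{sec:main}

Following~\cite{ADV}, the bicomplex activation function is
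\[
\mathcal P(z_1\e_1+z_2\e_2)=P(z_1)\e_1+P(z_2)\e_2 .
\]

\begin{definition}
A \emph{bicomplex sample} consists of an input $\mathsf X=x^{(1)}\e_1+x^{(2)}\e_2\in\BC^p$ and a desired output $\mathsf d=d^{(1)}\e_1+d^{(2)}\e_2$ with $d^{(1)},d^{(2)}\in E$. A family of such samples is \emph{$k$-separable} if, for $r=1,2$, the complex samples $(x^{(r)},d^{(r)})$ are $k$-separable.
\end{definition}

This includes the $k$-separable sets $A_1,\dots,A_k$ of \cite[Definition~4.4]{ADV}: in the notation used there, give each input in $A_l$ the desired output $\eps^{\pi_{l_1}}\e_1+\eps^{\pi_{l_2}}\e_2$. The learning rule of~\cite{ADV}, with rate $C>0$ and any initial weights, is
\begin{equation}\label{bcrule}
\mathsf W_{t+1}=\mathsf W_t+C\bigl(\mathsf d_t-\mathcal P(\mathsf X_t\cdot\mathsf W_t)\bigr)\mathsf X_t^* .
\end{equation}

\begin{theorem}\label{main}
Let $k\ge3$, and let a finite $k$-separable list of bicomplex samples be read in passes. Then the two components of \eqref{bcrule} converge after finite numbers of steps $n_1$ and $n_2$, and the bicomplex algorithm converges after exactly $n=\max(n_1,n_2)$ steps. Its final weights give the desired output on every sample.
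\end{theorem}

\begin{proof}
Every operation in \eqref{bcrule} acts on the two components separately. The coefficient of $\e_r$ therefore follows the rule \eqref{rule} on the $k$-separable list $(x^{(r)},d^{(r)})$, which is also read in passes. By Theorem~\ref{epochs}, $n_1$ and $n_2$ are finite, and the final outputs are correct in both components. A bicomplex step is an error exactly when it is an error in at least one component. Hence $n=\max(n_1,n_2)$.
\end{proof}

\begin{remark}
The same proof, with Theorem~\ref{anyorder} in place of Theorem~\ref{epochs}, gives $n=\max(n_1,n_2)<\infty$ for every $k\ge2$ and every order in two cases. The first is the rule \eqref{bcrule} when each component makes finitely many lagging errors. The second is the rule with $C\eta$ in place of $C$, with no condition on the errors. In both cases the infinite families and variable rates of Remark~\ref{margin} are allowed. On the other hand, using Example~\ref{two} or~\ref{spiral} as one component shows that the unrestricted statement for \eqref{bcrule} is false.
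\end{remark}

\section{Conclusions and further questions}

The complex and bicomplex perceptron theorems come down to the fact that each correction minimizes the form $[\,\cdot\,,w]$. The original rule differs from the bisector rule by a rotation through $\pi/k$. When the data are read in passes this rotation is harmless, as long as $\cos(\pi/k)>0$. In other orders it can drive the weights along an unbounded spiral.

The pigeonhole argument makes no attempt to keep the number of passes small. It would be interesting to find the best bound in terms of the margin, and to know what happens when the samples are drawn independently at random.

\end{document}
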